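# The Number of Beams Needed for Nearly Lossless Prefiltering of a Uniform Linear Array in Angular Sectors

Claude

*Autonomous unpublished manuscript*

**Abstract** The data of a uniform linear array of $N$ sensors are often reduced to $n$ orthonormal beams before MUSIC is applied. We find how many beams are needed to retain a fraction $1-\varepsilon^2$ of the energy of every field produced by $M<N$ sources in the sector of spatial frequencies $[-B,B]$, with no restriction on separations or amplitudes. The least number lies between $(1-\varepsilon^2)\nu-O(\log^2N)$ and $\nu+O(\log N\log(N/\varepsilon))$, where

$$\nu=M+\int_{-B}^{B}\sqrt{\left(N^2-M^2\sec^2\pi f\right)_+}\,df .$$

A corresponding formula holds for several sectors. When $B$ is fixed and $M/N$ has a limit in $(0,\cos\pi B)$, discrete prolate spheroidal sequences of any fixed bandwidth need a strictly larger fraction of $N$. We determine that fraction, and give a modified prolate matrix whose eigenvectors come arbitrarily close to the optimal one. Consequences are derived for approximate sufficiency, Fisher information and the first-order resolution threshold of MUSIC.

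## 1. Introduction

When the directions of arrival of narrowband signals are known to lie in an angular sector, the array data may be passed through a bank of beamformers before a high-resolution algorithm is used. This prefiltering saves computation and can lower the resolution threshold. A standard choice of beamformers is the Discrete Prolate Spheroidal Sequences (DPSS's) [1], [2], about $2NB$ in number.

Bassias and Chronopoulos [3] carried the two-source MUSIC threshold of Kaveh and Barabell [4] over to such a reduced space. Their derivation assumes that the prefilter keeps the information about the sources in the sector, and that it nearly preserves the angle between their direction vectors. They leave the comparison with unfiltered MUSIC for future work.

The present paper determines how many beams this assumption requires, for any number $M<N$ of sources. It is not enough that each direction vector be passed with small error. Closely spaced sources are resolved through combinations of direction vectors that almost cancel, and these must be passed with small *relative* error. We therefore require a gain close to one for every linear combination of $M$ direction vectors from the sector.

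Theorem 1 gives the bounds stated in the abstract. For $\varepsilon=1/N$ they determine the least number of beams as $\nu+O(\log^2N)$, uniformly in $M$ and $B$. For a fixed sector and $M\ll N$, the number $\nu$ is close to $2NB+M$: one beam for each beamwidth and one for each source. It reaches $N$ when $M\ge N\cos\pi B$. Theorem 2 gives the corresponding threshold for DPSS's when $M$ is proportional to $N$. Theorem 3 gives the statistical consequences, including the comparison with unfiltered MUSIC under the first-order threshold criterion.

Section 2 describes the model, the DPSS's and the worst-case gain. Section 3 reviews earlier results and then proves the three theorems. Section 4 evaluates the formulas for the sector used in [3], and Section 5 concludes.

## 2. Model - Definitions

### 2.1 The Array Model

We index the sensors by $t=-(N-1)/2,\dots,(N-1)/2$ and write $j=\sqrt{-1}$. A plane wave of radian spatial frequency $\omega$ has direction vector $\mathbf a(\omega)=(e^{jt\omega})_t$. Adding $2\pi$ to $\omega$ changes at most its sign, so directions are regarded as points of a circle. The $K$ snapshots are

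$$\mathbf x_k=\mathbf A\mathbf s_k+\mathbf n_k,\qquad \mathbf A=[\mathbf a(\omega_1),\dots,\mathbf a(\omega_M)],\qquad 1\le M<N. \tag{1}$$

The noise vectors are circular Gaussian with covariance $\sigma^2\mathbf I$, independent of each other and of the signals.

The sources lie in a proper subset $S$ of the circle, made up of $p$ disjoint closed arcs of positive length. The distance from $\omega$ to $S$ along the circle is $d(\omega)$. A *single sector* means $S=[-\Omega,\Omega]$, with $\Omega=2\pi B$ and $0<B<1/2$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.2 The Prolate Sequences

The DPSS's with parameter $B$ are the eigenvectors, in order of decreasing eigenvalue, of

$$(\mathbf C_B)_{t,t'}=\frac1{2\pi}\int_{-2\pi B}^{2\pi B}e^{j\omega(t-t')}d\omega=\frac{\sin 2\pi B(t-t')}{\pi(t-t')}. \tag{2}$$

Slepian [5] showed that they are also the eigenvectors, in the same order, of the symmetric tridiagonal matrix

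$$(\mathbf T_B)_{t,t}=t^2\cos2\pi B,\qquad (\mathbf T_B)_{t,t+1}=\tfrac12\left[N^2/4-(t+\tfrac12)^2\right]. \tag{3}$$

### 2.3 Reduced Data and Worst-Case Gain

A *prefilter* is an $N\times n$ matrix $\mathbf W$ with orthonormal columns. The reduced data are $\mathbf y_k=\mathbf W^H\mathbf x_k$, and we put $\mathbf Q=\mathbf W\mathbf W^H$.

A *field* is a vector $\mathbf x=\sum_{m=1}^Ms_m\mathbf a(\omega_m)$ with complex amplitudes $s_m$. Let $\mathcal F_M(S)$ be the closure of the set of fields with sources in $S$. By taking divided differences, we see that for every $\omega_0\in S$ it contains the $M$-dimensional *cluster space*

$$\mathcal P_M(\omega_0)=\{(e^{jt\omega_0}q(t))_t:\ q\text{ a polynomial of degree}<M\}.$$

The worst-case array gain is

$$G_M(\mathbf W)=\inf_{0\ne\mathbf x\in\mathcal F_M(S)}\frac{\|\mathbf W^H\mathbf x\|^2}{\|\mathbf x\|^2}. \tag{4}$$

We denote by $n_{\min}(M,\varepsilon)$ the least $n$ for which some prefilter has $G_M(\mathbf W)\ge1-\varepsilon^2$. Equivalently, it is the least dimension of a subspace that is within $\varepsilon\|\mathbf x\|$ of every $\mathbf x\in\mathcal F_M(S)$.

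Finally, put $\mu=M/N$, $\omega_\mu=2\arcsin\mu$ and

$$\rho(v)=1-\sqrt{\Big(1-\frac{\mu^2}{\sin^2(v/2)}\Big)_+},\qquad \nu(M)=\frac N{2\pi}\int_{-\pi}^{\pi}\rho(d(\omega))\,d\omega, \tag{5}$$

so that $\rho=1$ on $[0,\omega_\mu]$. Differentiation shows that, for $0\le\phi\le\arccos\mu$,

$$\int_0^\phi\sqrt{1-\mu^2\sec^2w}\,dw=\arcsin\frac{\sin\phi}{\sqrt{1-\mu^2}}-\mu\arcsin\frac{\mu\tan\phi}{\sqrt{1-\mu^2}}. \tag{6}$$

Taking $\phi=\arccos\mu$ gives

$$\int_0^\pi\rho(v)\,dv=\pi\mu . \tag{7}$$

For a single sector, (5) and (7) give

$$\nu(M)=M+\int_{-B}^{B}\sqrt{\left(N^2-M^2\sec^2\pi f\right)_+}\,df . \tag{8}$$

## 3. Nearly Lossless Prefiltering in Angular Sectors

### 3.1 Review of Earlier Results

If the source directions are known, few beams are needed. Lee and Wengrovitz [6] optimized the prefilter for resolving two close sources at a given location. The Cramér–Rao bound is preserved when the beams span the $M$ direction vectors and their derivatives [7], [8]. These prefilters depend on the parameters to be estimated.

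For a whole sector, Davenport and Wakin [9] studied the approximation of sinusoids by DPSS's. Karnik, Romberg and Davenport [10] proved that only $O(\log N\log(1/\varepsilon))$ eigenvalues of $\mathbf C_B$ lie between $\varepsilon$ and $1-\varepsilon$. Zhu et al. [11] obtained similar approximations from DFT beams supplemented by a few vectors. Applied term by term to a field, such results bound the error by a multiple of $\sum|s_m|$. The ratio of this sum to $\|\mathbf x\|$ is unbounded already for $M=2$.

Relative errors have been studied for a continuous aperture. Chen, Kane, Price and Song [12] approximate an $M$-term sum by a polynomial. Its degree is a constant multiple of the time-bandwidth product plus a polynomial in $M$ and $\log(1/\varepsilon)$. Cai, Chen, Shao and Wang [13] give a fixed basis whose size is linear in the bandwidth, plus $(M/\varepsilon)^{O(1)}$. Zhang [14] bounds the growth of such sums outside the aperture, with an exponent that is optimal up to a constant factor. To our knowledge, the sharp dimension has not been determined before.

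Several of our tools are classical. The comparison function below is the potential associated with polynomials that have a prescribed multiple zero on the unit circle [15]. The argument at a boundary maximum is Jack's lemma [16]. The use of exponentially clustered zeros goes back to Zolotarev and Newman [17], and the symbol calculus of Section 3.4 to Kac, Murdock and Szegő [18].

### 3.2 A Bound for Fields with Arbitrary Separations

Write $\omega=v+jy$ and $z=e^{j\omega}$. For $y>0$ define

$$r(\omega)=\sqrt{1-\frac{\mu^2}{\sin^2(\omega/2)}}=\sqrt{1+\frac{4\mu^2z}{(1-z)^2}},\qquad h(\omega)=j\int_\pi^\omega(r(w)-1)\,dw,$$

with the principal square root. Put $u=\operatorname{Re}h$ and $\psi=e^{-h/(2\mu)}$. Values on the real axis are limits from above.

**Lemma 1.**

(a) The function $h$ is analytic in $z$ for $|z|<1$. It continues analytically to the strip $\omega_\mu<v<2\pi-\omega_\mu$, where $u$ is odd in $y$.

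(b) For $y\ge0$, the function $u(v+jy)$ is even in $v$, nonincreasing on $0<v\le\pi$, and at least $\mu^2\tanh(y/2)$.

(c) For $\omega_\mu<v\le\pi$ and $y\ge0$, we have $u(v+jy)\le\rho(v)y$.

(d) The function $\psi$ is $C^1$ on $y\ge0$, and is analytic near $\omega=0$ with a simple zero there. On the real axis it can be written locally as $\psi=ge^{j\gamma}$, with real $C^1$ functions satisfying $|g|\le1$, $|g'|\le3/\mu$ and $\gamma'\le1/(2\mu)$.

*Proof.* The Koebe function $z/(1-z)^2$ omits $(-\infty,-1/4]$ in the unit disc, and has positive imaginary part in the upper half disc. Hence $r$ is analytic in the disc, equals one at $z=0$, and has $\operatorname{Im}r>0$ for $0<v<\pi$. It follows that $h=\int_{-1}^z(r-1)\,dz/z$ is analytic with real Taylor coefficients, so $u$ is even in $v$. In the strip, $|\sin(\omega/2)|\ge\sin(v/2)>\mu$. There $r$ is analytic and is real on the axis, so $h$ is imaginary on the axis. This proves (a).

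We have

$$\partial_vu=-\operatorname{Im}r,\qquad \partial_yu=1-\operatorname{Re}r .$$

The first identity gives the monotonicity in (b). On $v=\pi$, the second gives $\partial_yu\ge\frac12\mu^2\operatorname{sech}^2(y/2)$, and integration completes (b). Part (c) follows from the second identity and the inequality $|1-\sqrt{1-w}|\le1-\sqrt{1-|w|}$ for $|w|<1$.

Near zero, $r=j\sqrt{\mu^2-\sin^2(\omega/2)}/\sin(\omega/2)$. Thus $\psi'/\psi$ has a simple pole of residue one, and $\psi$ has a simple zero. Away from the multiples of $2\pi$, the function $r$ is continuous up to the axis. So $\psi$ is $C^1$. On the axis, $|\psi|\le1$ by (b), and $\gamma'=(1-\operatorname{Re}r)/(2\mu)\le1/(2\mu)$.

It remains to bound $|\psi|'=|\psi|\operatorname{Im}r/(2\mu)$, which vanishes on $[\omega_\mu,\pi]$. On $(0,\omega_\mu)$,

$$2\mu/v-1\le\operatorname{Im}r(v)\le\pi\mu/v .$$

Integrating the lower bound from $v$ to $2\mu\le\omega_\mu$ gives $|\psi(v)|\le ev/(2\mu)$ for $v\le2\mu$. For $v>2\mu$ this inequality is trivial. Hence $|g'|\le e\pi/(4\mu)<3/\mu$. ∎

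The transform of a vector is $X(\omega)=\sum_tx_te^{-jt\omega}$. The inner products $\mathbf a(\omega)^H\mathbf a(\omega')$ are real. Hence every field splits as $\mathbf x'+j\mathbf x''$, where both parts have real amplitudes and $\|\mathbf x\|^2=\|\mathbf x'\|^2+\|\mathbf x''\|^2$. For real amplitudes we define

$$F(\omega)=\sum_{m=1}^Ms_m\frac{e^{jN(\omega-\omega_m)/2}}{\sin((\omega-\omega_m)/2)},\qquad\text{so that}\qquad F(\omega)-\overline{F(\bar\omega)}=2jX(\omega). \tag{9}$$

The next lemma bounds $F$ without reference to the size of the amplitudes.

**Lemma 2.** Let $\mathbf x$ be a field with real amplitudes and $\|\mathbf x\|\le1$. If every source is at distance at least $\Delta>0$ from $v$ along the circle, then for $y\ge0$

$$|F(v+jy)|\le8N^{3/2}\exp\Big(\frac N2\,[u(\Delta+jy)-y]\Big). \tag{10}$$

*Proof.* The function $F(\omega)e^{-j(N+1)\omega/2}$ is rational in $z$, with at most simple poles at the points $e^{j\omega_m}$ and no others. By Lemma 1,

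$$\Psi(\omega)=F(\omega)e^{-j(N+1)\omega/2}\prod_{m=1}^M\psi(\omega-\omega_m)$$

is analytic in $|z|<1$ and $C^1$ on the closed disc. We may suppose $\Psi\not\equiv0$. Its maximum modulus is attained at a real point $\omega_*$. There $\partial_v\log|\Psi|=0$ and $\partial_y\log|\Psi|\le0$, so $\Psi'=j\lambda_0\Psi$ with $\lambda_0\ge0$.

For real $\omega$ near $\omega_*$, write the product of the $M$ factors $\psi(\omega-\omega_m)$ as $ge^{j\gamma}$ with $g,\gamma$ real. Lemma 1(d) gives $|g|\le1$, $|g'|\le3N$ and $\gamma'\le N/2$. The $C^1$ function

$$Y=gF=\Psi e^{j((N+1)\omega/2-\gamma)}$$

therefore satisfies $Y'=j\lambda Y$ at $\omega_*$, with $\lambda\ge1/2$. By (9), $\operatorname{Im}Y=gX$, and so $(gX)'=\lambda\operatorname{Re}Y$ at $\omega_*$.

On the real axis, the Cauchy–Schwarz inequality gives $|X|\le N^{1/2}$ and $|X'|\le N^{3/2}/2$. Consequently

$$\max|\Psi|=|Y(\omega_*)|\le N^{1/2}+2\left(3N^{3/2}+\tfrac12N^{3/2}\right)\le8N^{3/2}.$$

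By Lemma 1(b), $|\psi(\omega-\omega_m)|\ge e^{-u(\Delta+jy)/(2\mu)}$ for every $m$. Since $M/\mu=N$, this gives (10). ∎

### 3.3 The Least Number of Beams

We first count the dimensions needed to describe $X$ on an arc outside the sector.

**Lemma 3.** Let $0\le\alpha<\beta<\pi$ and $0<\delta<1$, and let $\Gamma$ be a translate of $(2\pi/N)\mathbb Z$. There is a complex vector space $V$ of functions on $\Gamma\cap[\alpha,\beta]$ with

$$\dim V\le\frac N{2\pi}\int_\alpha^\beta\rho(v)\,dv+C\log N\log(N/\delta) \tag{11}$$

and the following property. If $\mathbf x$ is a field with no source in the open arc $(0,2\beta)$, or a limit of such fields, then $X$ is within $\delta\|\mathbf x\|$ of an element of $V$, uniformly on $\Gamma\cap[\alpha,\beta]$.

*Proof.* The property passes to limits. It is therefore enough to obtain accuracy $\delta/2$ for fields with real amplitudes and $\|\mathbf x\|\le1$.

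Keeping the value of $X$ at a grid point costs one dimension. We keep all values at points up to $\omega_\mu$, where $\rho=1$, and a bounded number of further values. We may then assume that $\alpha>\omega_\mu$ and $\beta-\alpha>2/N$, and need only approximate $X$ on $I=[\alpha+1/N,\beta-1/N]$.

Let $\mathcal D$ be the closed disc with diameter $[\alpha,\beta]$. The functions

$$\Phi=Fe^{-jN\omega/2},\qquad H=e^{Nh/2}-1,\qquad q=(\omega-\alpha)(\omega-\beta)$$

are analytic near $\mathcal D$. For $y\ge0$, Lemma 2 with $\Delta=v$ gives $|\Phi|\le8N^{3/2}e^{Nu/2}$. With Lemma 1(c), it also gives $|F|\le8N^{3/2}$ there. For $y<0$, equation (9) and the bound $|X|\le N^{1/2}e^{N|y|/2}$ then give $|\Phi|\le10N^{3/2}$.

By Lemma 1(a),(b) and $N\mu^2\ge1/N$, we have $N|u|/2\ge|y|/(5N)$ in $\mathcal D$. Hence, on both sides of the axis,

$$|\Phi/H|\le\frac{10N^{3/2}}{1-e^{-N|u|/2}}\le\frac{CN^{5/2}}{|y|}.$$

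On the boundary circle $|q|=(\beta-\alpha)|y|$. Thus $q\Phi/H$ has no pole there, and

$$|q\Phi/H|\le CN^{5/2}\quad\text{on }\partial\mathcal D. \tag{12}$$

The zeros of $H$ in $\mathcal D$ are real, because $u\ne0$ off the axis. On the axis $h(v)=j\int_v^\pi\rho$. So the zeros are simple, and there are at most $\frac N{4\pi}\int_\alpha^\beta\rho+1$ of them.

We next construct a function that has modulus one on $\partial\mathcal D$ and is small on $I$. Map $\mathcal D$ affinely onto the unit disc. The points of $I$ become $\tanh w$ with $|w|\le k_0$, for an integer $k_0\le C\log N$. Take the Blaschke product with zeros $\tanh k$, for the integers $|k|\le k_0$. At $\tanh w$ its factors have moduli $|\tanh(w-k)|\le1$, and at least one of these is below $1/2$. For any given absolute constant $c>0$, a power $b$ of this product satisfies

$$|b|=1\text{ on }\partial\mathcal D,\qquad |b|\le c\,\delta N^{-6}\text{ on }I,\qquad \deg b\le C\log N\log(N/\delta).$$

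Let $R$ be the sum of the principal parts of $q\Phi/(Hb)$ inside $\mathcal D$. It lies in a space of rational functions that does not depend on $\mathbf x$. The dimension of this space is the number of zeros of $Hb$ inside $\mathcal D$, counted with multiplicity. For $\omega\in I$, the residue theorem gives

$$\Phi(\omega)-\frac{HbR}{q}(\omega)=\frac{H(\omega)b(\omega)}{2\pi j\,q(\omega)}\oint_{\partial\mathcal D}\frac{q(w)\Phi(w)}{H(w)b(w)}\frac{dw}{w-\omega}.$$

Here $|H(\omega)|\le2$, $|q(\omega)|\ge N^{-2}$ and $|w-\omega|\ge1/N$. By (12), the right side is at most $CN^{11/2}|b(\omega)|$ in modulus. This is at most $\delta/2$ if $c$ is small enough.

Thus $F$ is within $\delta/2$ of the fixed space $V_0$ of functions $e^{jN\omega/2}HbR/q$. Since $X=\operatorname{Im}F$ on the axis, the space $V=V_0+\overline{V_0}$ has the required property and satisfies (11). ∎

The same lemma gives both bounds of the main result.

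**Theorem 1.** Let $1\le M<N$ and $0<\varepsilon<1$, and let $S$ consist of $p$ arcs as in Section 2.1. Then

$$(1-\varepsilon^2)\,\nu(M)-Cp\log^2N\ \le\ n_{\min}(M,\varepsilon)\ \le\ \nu(M)+Cp\log N\log(N/\varepsilon). \tag{13}$$

*Proof.* Let $\Gamma$ consist of the $N$ multiples of $2\pi/N$ on the circle. The vectors $\mathbf a(\omega)/\sqrt N$, $\omega\in\Gamma$, form an orthonormal basis, in which $\mathbf x$ has coordinates $X(\omega)/\sqrt N$. A uniform error $\delta$ in $X$ on $\Gamma$ therefore gives a Euclidean error of at most $\delta$.

Cut each gap of $S$ at its midpoint to obtain $2p$ half gaps. Translation and reflection of $\omega$ correspond to modulation and reversal of $\mathbf x$. After these operations, any given half gap is $J=(0,\beta)$ with $\beta<\pi$, the point $0$ is in $S$, and the arc $(0,2\beta)$ misses $S$. On $J$ we have $d(v)=v$.

*Upper bound.* Keep the coordinates at the grid points in $S$. There are at most $\frac N{2\pi}|S|+p$ of them. On each half gap, use Lemma 3 with $\alpha=0$ and $\delta=\varepsilon$, assigning each grid point to only one piece. The direct sum of these spaces is within $\varepsilon\|\mathbf x\|$ of every $\mathbf x\in\mathcal F_M(S)$. By (5), its dimension is at most the right side of (13).

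*Lower bound.* Put $\delta=N^{-2}$. Fix a half gap $J=(0,\beta)$, and let $\mathbf P_J$ be the projector onto the coordinates in $J$. The complement of $J$ consists of $[\beta,\pi]$ and the reflection of $[0,\pi]$.

Lemma 3 applies to the cluster space $\mathcal P_M(0)$ on both of these arcs, because its elements are limits of fields whose sources approach $0$ from either chosen side. We stop the arcs just short of $\pi$, and keep the coordinate at $\pi$ if there is one. By (7), we obtain a subspace $V_J\subset\mathbb C^N$ with

$$\dim V_J\le M-\frac N{2\pi}\int_0^\beta\rho+C\log^2N,$$

such that $(\mathbf I-\mathbf P_J)\mathbf x$ is within $\delta\|\mathbf x\|$ of $V_J$ for every $\mathbf x\in\mathcal P_M(0)$.

Let $U_J$ consist of those $\mathbf x\in\mathcal P_M(0)$ for which $(\mathbf I-\mathbf P_J)\mathbf x$ is orthogonal to $V_J$. Then

$$\dim U_J\ge\frac N{2\pi}\int_0^\beta\rho-C\log^2N,\qquad \|(\mathbf I-\mathbf P_J)\mathbf x\|\le\delta\|\mathbf x\|\quad(\mathbf x\in U_J). \tag{14}$$

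In particular, $\mathbf P_J$ is injective on $U_J$.

Collect orthonormal bases of all the spaces $U_J$, together with the vectors $\mathbf a(\omega)/\sqrt N$ for $\omega\in\Gamma\cap S$. This gives unit vectors $\mathbf e_1,\dots,\mathbf e_L\in\mathcal F_M(S)$, where

$$\nu(M)-Cp\log^2N\le L\le N.$$

By (14), their mutual inner products are at most $2\delta$ in modulus. Their Gram matrix thus has norm at most $1+2/N$, and so does $\sum_i\mathbf e_i\mathbf e_i^H$. If $G_M(\mathbf W)\ge1-\varepsilon^2$, then

$$(1-\varepsilon^2)L\le\sum_i\|\mathbf W^H\mathbf e_i\|^2=\operatorname{tr}\Big(\mathbf Q\sum_i\mathbf e_i\mathbf e_i^H\Big)\le n(1+2/N)\le n+2 .$$

This proves the lower bound. ∎

For a single sector, (8) gives

$$0\le2NB+M-\nu(M)\le\frac{2M^2\tan\pi B}{\pi N}. \tag{15}$$

By (5), $\nu(M)=N$ exactly when $M\ge N\cos\pi B$. Beyond that point, a prefilter with $\varepsilon=1/N$ can discard only $O(\log^2N)$ dimensions.

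The prefilter in the upper bound is explicit: it is obtained by orthonormalizing DFT beams and the functions constructed in Lemma 3. The lower bound uses only single direction vectors and the cluster spaces at the edges of $S$.

### 3.4 The Number of DPSS's

In this subsection $S$ is a fixed single sector and $N\to\infty$. We assume that $n/N\to\kappa$ and that $M/N$ has a limit in $(0,\cos\pi B)$, which we also denote by $\mu$.

We work on the torus of points $(\tau,\omega)$, where $\tau\in[-1,1]$ with its ends identified. Sensor $t$ corresponds to $\tau_t=2t/N$. Area is normalized to one and written $|\cdot|$. Define

$$\mathcal R_\mu=\{(\tau,\omega):(1-\tau^2)\sin^2(d(\omega)/2)\le\mu^2\}.$$

Integration over $\tau$ shows that its area is the optimal fraction of beams,

$$\kappa_{\rm opt}=|\mathcal R_\mu|=\lim\nu(M)/N .$$

Let $\boldsymbol\Lambda=\operatorname{diag}(e^{j\pi\tau_t})$, and let $\mathbf Z$ be the cyclic shift $(\mathbf Z\mathbf x)_t=x_{t+1}$. To a trigonometric polynomial $\sum c_{kl}e^{j\pi k\tau}e^{jl\omega}$ we assign the matrices $\sum c_{kl}\boldsymbol\Lambda^k\mathbf Z^l$. A sequence of matrices $\mathbf L$ has the continuous *symbol* $\chi$ if, for every $\eta>0$, some trigonometric polynomial is uniformly within $\eta$ of $\chi$ and its matrices are eventually within $\eta$ of $\mathbf L$ in operator norm.

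The following rules are standard.

1. Symbols respect sums, products and adjoints.
2. We have $N^{-1}\operatorname{tr}\mathbf L\to\int\chi$ and $\|\mathbf L\|\to\max|\chi|$.
3. If $\mathbf L$ is Hermitian and $f$ is continuous, then $f(\mathbf L)$ has symbol $f\circ\chi$.

For trigonometric polynomials, the first rule and the trace formula follow from $\mathbf Z\boldsymbol\Lambda=e^{2\pi j/N}\boldsymbol\Lambda\mathbf Z$ and direct computation. The upper bound on the norm follows by writing $c^2=|\chi|^2+g^2$ for $c>\max|\chi|$, where $g$ is real and has an absolutely convergent Fourier series. The lower bound follows from the traces of powers of $\mathbf L^H\mathbf L$. Uniform approximation gives the general statements.

**Lemma 4.** If the symbol of $\mathbf L$ vanishes on $\mathcal R_\mu$, then $\|\mathbf L\mathbf x\|\to0$ uniformly over unit vectors $\mathbf x\in\mathcal F_M(S)$.

*Proof.* By a partition of unity and the norm rule, it suffices to treat symbols $a(\tau)b(\omega)$ that are smooth and supported in a closed rectangle disjoint from $\mathcal R_\mu$. We may use any matrices with this symbol. Since $a$ vanishes near $\tau=\pm1$, we may take the product of a diagonal and a Toeplitz matrix,

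$$(\mathbf L\mathbf x)_t=\frac{a(\tau_t)}{2\pi}\int b(v)X(v)e^{jtv}dv .$$

We may also assume that $\mathbf x$ is a field with real amplitudes.

For some $\eta>0$ and all large $N$, we have $|\tau|+\rho(d(v))\le1-2\eta$ on the rectangle. For $(\tau_t,v)$ in the rectangle, Lemmas 2 and 1(c) give

$$|F(v+jy)e^{\pm jt(v+jy)}|\le8N^{3/2}e^{-N\eta y}\qquad(y\ge0).$$

Integrating three times from $j\infty$, we find third primitives of $F(\omega)e^{\pm jt\omega}$ that are bounded by $8N^{3/2}(N\eta)^{-3}$. Since $X=(F-\bar F)/(2j)$ on the axis, three integrations by parts give $(\mathbf L\mathbf x)_t=O(N^{-3/2})$. Hence $\|\mathbf L\mathbf x\|=O(1/N)$. ∎

We allow the DPSS's any fixed parameter $B'\in(0,1/2)$, not necessarily equal to $B$. Put

$$\varphi=(1-\tau^2)(\cos2\pi B'-\cos\omega),\qquad \lambda_*=\max_{\mathcal R_\mu}\varphi,\qquad \kappa_{B'}=|\{\varphi\le\lambda_*\}|. \tag{16}$$

Let $\boldsymbol\Pi_{M'}$ be the orthogonal projector onto the sampled polynomials of degree less than $M'$, and let $\circ$ denote the entrywise product of matrices.

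**Theorem 2.** Let $B$ be fixed, $M/N\to\mu\in(0,\cos\pi B)$ and $n/N\to\kappa$.

(a) Let $\mathbf W$ consist of the first $n$ DPSS's with fixed parameter $B'$. Then $G_M(\mathbf W)\to1$ if $\kappa>\kappa_{B'}$, and $G_M(\mathbf W)\to0$ if $\kappa<\kappa_{B'}$. For every $B'$, we have $\kappa_{B'}>\kappa_{\rm opt}$.

(b) If $\kappa>\kappa_{\rm opt}$, choose $\mu'\in(\mu,1)$ with $|\mathcal R_{\mu'}|<\kappa$, and put $M'=\lfloor\mu'N\rfloor$. Let $\mathbf W$ consist of $n$ leading eigenvectors of $\mathbf C_B\circ\boldsymbol\Pi_{M'}$. Then $G_M(\mathbf W)\to1$.

*Proof.* We first describe the cluster spaces spectrally. With $w_t=N^2/4-t^2$, define the symmetric matrix

$$(\mathbf L_0\mathbf x)_t=N^{-2}\left[w_{t-1/2}(x_t-x_{t-1})-w_{t+1/2}(x_{t+1}-x_t)\right].$$

It maps polynomials of degree at most $k$ into themselves, and multiplies the coefficient of $t^k$ by $k(k+1)/N^2$. Let $\mathbf L_{\omega_0}$ be its conjugate by $\operatorname{diag}(e^{jt\omega_0})$. Then $\mathcal P_M(\omega_0)$ is spanned by the eigenvectors of $\mathbf L_{\omega_0}$ with eigenvalues $k(k+1)/N^2$, $k<M$. The symbol of $\mathbf L_{\omega_0}$ is

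$$\varphi_{\omega_0}=(1-\tau^2)\sin^2((\omega-\omega_0)/2).$$

(a) By (3), the matrix $\mathbf L=\cos(2\pi B')\mathbf I-4N^{-2}\mathbf T_{B'}$ has symbol $\varphi$. The columns of $\mathbf W$ belong to its $n$ smallest eigenvalues. The level sets of $\varphi$ have zero area. Hence the fraction of eigenvalues below $\lambda$ tends to $|\{\varphi\le\lambda\}|$, which is continuous in $\lambda$.

Suppose $\kappa>\kappa_{B'}$. There is $\lambda>\lambda_*$ such that all discarded eigenvalues eventually exceed $\lambda$. Take a continuous $f$ with $f=0$ on $(-\infty,\lambda_*]$ and $f=1$ on $[\lambda,\infty)$. Then $\|(\mathbf I-\mathbf Q)\mathbf x\|\le\|f(\mathbf L)\mathbf x\|$, and Lemma 4 gives $G_M\to1$.

Suppose $\kappa<\kappa_{B'}$. There is $\lambda<\lambda_*$ such that all retained eigenvalues are eventually below $\lambda$. Take a maximizer of $\varphi$ on $\mathcal R_\mu$, and let $\omega_0$ be a point of $S$ nearest to its second coordinate. Increasing $|\tau|$ slightly if necessary, we find a point where $\varphi>\lambda$ and $\varphi_{\omega_0}<\mu^2$.

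Choose continuous $f,g$ with values in $[0,1]$ such that $f(\varphi)g(\varphi_{\omega_0})=1$ at this point, $f=0$ on $(-\infty,\lambda]$, and $g=0$ on a neighborhood of $[\mu^2,\infty)$. Then $\|f(\mathbf L)g(\mathbf L_{\omega_0})\|\to1$. For large $N$, the range of $g(\mathbf L_{\omega_0})$ lies in $\mathcal P_M(\omega_0)$. So there are $\mathbf x\in\mathcal P_M(\omega_0)$ with $\|\mathbf x\|\le1$ and

$$\|(\mathbf I-\mathbf Q)\mathbf x\|\ge\|f(\mathbf L)\mathbf x\|\to1 .$$

Thus $G_M\to0$.

On the boundary of $\mathcal R_\mu$, for $\Omega+\omega_\mu<\omega<\pi$, we have

$$\varphi=2\mu^2\,\frac{\cos2\pi B'-\cos\omega}{1-\cos(\omega-\Omega)} .$$

This is not constant, because only the denominator contains a term in $\sin\omega$. So $\varphi<\lambda_*$ at some boundary point. The set $\{\varphi\le\lambda_*\}$ therefore contains both $\mathcal R_\mu$ and a nonempty open set outside it. Hence $\kappa_{B'}>\kappa_{\rm opt}$.

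(b) By (2),

$$\mathbf C'=\mathbf C_B\circ\boldsymbol\Pi_{M'}=\frac1{2\pi}\int_S\boldsymbol\Pi(\omega_0)\,d\omega_0,$$

where $\boldsymbol\Pi(\omega_0)$ projects onto $\mathcal P_{M'}(\omega_0)$. We claim that $\mathbf C'$ has the symbol

$$\chi(\tau,\omega)=\frac1{2\pi}\operatorname{length}\{\omega_0\in S:\varphi_{\omega_0}(\tau,\omega)\le\mu'^2\}.$$

For a polynomial $g$, the matrix $g(\mathbf L_{\omega_0})$ is a trigonometric polynomial in $\omega_0$ whose coefficients have symbols. So $\int_Sg(\mathbf L_{\omega_0})d\omega_0$ has symbol $\int_Sg(\varphi_{\omega_0})d\omega_0$. This extends to continuous $g$ by uniform approximation.

Choose continuous $g_\pm$ with values in $[0,1]$ that enclose the indicator of $(-\infty,\mu'^2]$, agree outside $[\mu'^2-\eta,\mu'^2+\eta]$, and satisfy $g_-=0$ and $g_+=1$ near $\mu'^2$. For large $N$,

$$g_-(\mathbf L_{\omega_0})\preceq\boldsymbol\Pi(\omega_0)\preceq g_+(\mathbf L_{\omega_0}).$$

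For $\eta<\mu'^2/2$, the condition $|\varphi_{\omega_0}-\mu'^2|\le\eta$ confines $\sin^2((\omega-\omega_0)/2)$ to an interval of length at most $4\eta/\mu'^2$. The two integrated symbols thus differ uniformly by $O(\sqrt\eta)$. Letting $\eta\to0$ proves the claim, including the continuity of $\chi$.

The function $\chi$ has a positive minimum $c$ on $\mathcal R_\mu$ and vanishes outside $\mathcal R_{\mu'}$. Hence at most $N(|\mathcal R_{\mu'}|+o(1))$ eigenvalues of $\mathbf C'$ exceed $c/2$, and eventually all of these are retained. Take a continuous $f$ with $f=1$ on $(-\infty,c/2]$ and $f=0$ on $[c,\infty)$. Then $\|(\mathbf I-\mathbf Q)\mathbf x\|\le\|f(\mathbf C')\mathbf x\|$, and Lemma 4 finishes the proof. ∎

For the usual choice $B'=B$, put $\Omega_1=\Omega+\omega_\mu$. The boundary value of $\varphi$ is then $2\mu^2[\cos\Omega+\sin\Omega\cot((\omega-\Omega)/2)]$, which decreases in $\omega$. Hence $\lambda_*=\cos\Omega-\cos\Omega_1$, and

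$$\kappa_B=1-\frac1\pi\int_{\Omega_1}^{\pi}\sqrt{\frac{\cos\Omega_1-\cos\omega}{\cos\Omega-\cos\omega}}\,d\omega . \tag{17}$$

As $\mu\to0$, we have $\lambda_*=2\mu\sin\Omega+O(\mu^2)$. Expanding the square root gives

$$\kappa_B=2B+\frac\mu\pi\log\frac1\mu+O(\mu),\qquad\text{whereas}\qquad \kappa_{\rm opt}=2B+\mu+O(\mu^2).$$

In this limit each source costs about $\pi^{-1}\log(N/M)$ DPSS's, against one optimal beam.

### 3.5 Statistical Performance after Prefiltering

We return to finite $N$. For the MUSIC algorithm, let the sources be distinct and the $\mathbf s_k$ independent circular Gaussian vectors with covariance $\mathbf R_s\succ0$. Suppose that $n>M$ and that $\mathbf W^H\mathbf A$ has full rank. The prefiltered null spectrum is

$$D_{\mathbf W}(\omega)=\min_{\mathbf c}\|\mathbf W^H(\mathbf a(\omega)-\mathbf A\mathbf c)\|^2 .$$

The first-order analysis of [4], [19] gives $(n-M)c_m(\mathbf W)/K$ for the asymptotic mean of the estimated null spectrum at $\omega_m$, where

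$$c_m(\mathbf W)=\sigma^2\left[\mathbf R_s^{-1}+\sigma^2\mathbf R_s^{-1}(\mathbf A^H\mathbf Q\mathbf A)^{-1}\mathbf R_s^{-1}\right]_{mm}.$$

For a test direction $\omega\in S$ that is not a source, we define the *first-order threshold*

$$K_T(\mathbf W)=\frac{(n-M)\max_mc_m(\mathbf W)}{D_{\mathbf W}(\omega)}. \tag{18}$$

It is the number of snapshots at which these means fall to the level $D_{\mathbf W}(\omega)$. For two sources and their midpoint, this is the criterion of [3], [4] without the $1/K$ correction at the midpoint.

We set $K_T=\infty$ if $n\le M$, if $\mathbf W^H\mathbf A$ loses rank, or if $D_{\mathbf W}(\omega)=0$. Let $\Xi(\mathbf W)$ be the supremum of $K_T(\mathbf W)/K_T(\mathbf I)$ over all source and test directions in $S$, all $\mathbf R_s\succ0$ and all $\sigma>0$.

**Theorem 3.**

(a) *Sufficiency.* Let $\sigma$ be known and $G_M(\mathbf W)\ge1-\varepsilon^2$. Form $\mathbf W\mathbf y_k+(\mathbf I-\mathbf Q)\mathbf n_k'$, where the $\mathbf n_k'$ are independent copies of the noise. The joint law of these vectors is within total variation distance $\varepsilon\sqrt{K\xi/2}$ of that of the raw data. This holds for all directions in $S$ and all signal distributions with $\mathrm E\|\mathbf A\mathbf s_k\|^2\le\xi\sigma^2$.

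(b) *Fisher information.* Let $2M<N$, and regard the directions and the $\mathbf s_k$ as unknown deterministic parameters. Let $\mathbf J$ and $\mathbf J_{\mathbf W}$ be the Fisher matrices of the raw and reduced data. Consider the least $n$ for which one prefilter gives $\mathbf J_{\mathbf W}\succeq(1-\varepsilon^2)\mathbf J$ at all parameter values with directions in $S$. It satisfies both bounds in (13), with $\nu(2M)$ in place of $\nu(M)$.

(c) *MUSIC.* For a single sector and $M+1<N$,

$$\frac{2NB-M}{N-M}\le\inf_{\mathbf W}\Xi(\mathbf W)\le\frac{2NB+C\log^2N}{N-M}, \tag{19}$$

where the infimum is over all prefilters of all sizes.

*Proof.* (a) Given the signals, both laws are Gaussian with covariance $\sigma^2\mathbf I$. Their means are $\mathbf Q\mathbf A\mathbf s_k$ and $\mathbf A\mathbf s_k$. Their Kullback–Leibler divergence is therefore

$$\sigma^{-2}\sum_k\|(\mathbf I-\mathbf Q)\mathbf A\mathbf s_k\|^2\le\varepsilon^2\sigma^{-2}\sum_k\|\mathbf A\mathbf s_k\|^2 .$$

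Convexity of the divergence and Pinsker's inequality give the result.

(b) For a parameter increment $(\dot\omega_m,\dot s_{mk})$, the quadratic form of $\mathbf J_{\mathbf W}$ is $2\sigma^{-2}\sum_k\|\mathbf W^H\mathbf g_k\|^2$, where

$$\mathbf g_k=\sum_m\left[\dot s_{mk}\,\mathbf a(\omega_m)+s_{mk}\dot\omega_m\,\mathbf a'(\omega_m)\right]\in\mathcal F_{2M}(S).$$

The upper bound follows from Theorem 1.

Conversely, by choosing the signals and the increment, we can make all the $\mathbf g_k$ equal to any given vector in the span of the $\mathbf a(\omega_m)$ and $\mathbf a'(\omega_m)$. So the gain is at least $1-\varepsilon^2$ on that span. Letting the sources merge shows the same on $\mathcal P_{2M}(\omega_0)$ for every $\omega_0\in S$. These spaces contain all the vectors used in the lower bound of Theorem 1.

(c) By Theorem 1 and (15), there is a prefilter with $g=G_{M+1}(\mathbf W)\ge1-N^{-2}$ and $n\le M+2NB+C\log^2N$. Since $\mathbf W^H$ is injective on $\mathcal P_{M+1}(0)$, we have $n>M$. Also $D_{\mathbf W}\ge gD_{\mathbf I}$ on $S$ and $\mathbf A^H\mathbf Q\mathbf A\succeq g\mathbf A^H\mathbf A$. Hence

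$$\Xi(\mathbf W)\le g^{-2}\,\frac{n-M}{N-M},$$

which gives the upper bound.

For the lower bound we may suppose $M<2NB$ and $\Xi(\mathbf W)<\infty$. The sector contains $L=\lfloor2NB\rfloor+1$ directions spaced by $2\pi/N$, whose direction vectors are orthogonal. Place the sources at $M$ of them. At each of the others, $D_{\mathbf I}=N$.

Now $D_{\mathbf W}(\omega)=\|\mathbf Q'\mathbf a(\omega)\|^2$ for an orthogonal projector $\mathbf Q'$ of rank $n-M$. Its values at the $L-M$ remaining directions therefore sum to at most $N(n-M)$. At one of them,

$$D_{\mathbf W}/D_{\mathbf I}\le(n-M)/(L-M).$$

Since $c_m(\mathbf W)\ge c_m(\mathbf I)$, we get $\Xi(\mathbf W)\ge(L-M)/(N-M)$. ∎

Part (a) makes the information assumption of [3] precise. For $K\xi\ge1$, the reduced data are sufficient to within $\delta\in(0,1)$ with at most $\nu(M)+Cp\log N\log(NK\xi/\delta)$ beams. Part (b) shows that the $2M$ beams of [7], [8] become about $\nu(2M)$ when only the sector is known. By part (c), if $M+\log^2N=o(NB)$, the best factor that prefiltering can guarantee for the threshold (18) throughout the sector is $2B(1+o(1))$.

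## 4. Numerical Results

Table 1 evaluates the limiting formulas (8) and (17) for $B=0.0781$, the value used in [3]. The entries are not simulation results. The customary rule $n\approx2NB$ would give $0.156$ in every row.

TABLE 1
Limiting fraction $n/N$ of beams needed for a worst-case gain tending to one

| $M/N$ | Optimal prefilter, $\kappa_{\rm opt}$ | DPSS's, $\kappa_B$ |
|---|---|---|
| 0.01 | 0.166 | 0.176 |
| 0.05 | 0.206 | 0.234 |
| 0.10 | 0.255 | 0.294 |
| 0.25 | 0.401 | 0.452 |
| 0.50 | 0.635 | 0.684 |

In the first row, the DPSS's need about twice as many beams beyond $2NB$ as the optimal prefilter. For a fraction strictly between the two thresholds, the worst-case gain of the DPSS's tends to zero, while that of the prefilter in Theorem 2(b) tends to one.

## 5. Conclusions

We determined the number of orthonormal beams needed to pass every field of $M$ sources in given sectors of a uniform linear array. For a single sector and relative error $1/N$, it is given by (8) to within $O(\log^2N)$. With $2M$ in place of $M$, the same formula governs the retention of Fisher information. When $M/N$ has a limit in $(0,\cos\pi B)$, DPSS's need a strictly larger fraction of $N$, and the eigenvectors of $\mathbf C_B\circ\boldsymbol\Pi_{M'}$ come arbitrarily close to the optimal fraction.

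These results concern the worst case over separations and amplitudes. The constants in the logarithmic terms were not optimized, so the contribution of the sources is identified only when $M$ is large compared with $\log^2N$. The MUSIC comparison concerns the first-order threshold (18), and not the probability of resolution for a finite number of snapshots.
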